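# Modified Policy Iteration for Undiscounted Markov Games: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

Van der Wal's modified policy iteration algorithm is studied for finite two-person zero-sum Markov games with simultaneous moves and no discounting. The only assumption on the game is strong aperiodicity, which a standard transformation provides without changing the value. Let $m_n$ be the length of the $n$-th value approximation step. It is proved that, if $m_n=o(\log n)$, the normalized iterates converge to the value from any starting point. If $\liminf m_n/\log n>0$, there are a four-state game and a starting point for which they converge to a wrong limit. For constant $m$ the error is $O(n^{-\gamma/(m+1)})$, with $\gamma>0$ depending only on the game, and the Big Match shows that the exponent can indeed be of order $1/(m+1)$.

## 1. Introduction and Notation

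This paper concerns the modified policy iteration method for two-person zero-sum Markov games with the average reward criterion. The method solves the matrix games only from time to time. In between, one player's strategy is frozen for $m$ cheap sweeps through the states. *Van der Wal* [20] introduced it for discounted games. *Ohno and Zdrzałka* [16], who call it algorithm A′, proved that it converges from any starting point, and noted that $m$ may vary with the iteration. They left open how $m$ should be chosen.

Their proof rests on the discount factor. Without discounting, the closest results known to us are those of *Van der Wal* [21, 22] for one player, under conditions that make the gain independent of the state. A general game with simultaneous moves is much less regular. Its value depends on the state, the $t$-stage values need not stay within a bounded distance of a linear function of $t$, and nearly optimal stationary strategies need not exist. We know of no convergence theorem for the method in this setting, even for $m=1$.

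In Section 3, we prove that algorithm A′ converges from any starting point in every finite strongly aperiodic game, provided that eventually $m_n\le c\log n$, where $c>0$ depends only on the game. In Section 4, we show that no fixed positive $c$ serves for all games, and that increasing $m$ can slow the convergence. So the choice of $m$, which does not affect convergence under discounting, has a threshold of order $\log n$ without it.

We now describe the game. The state space is $S=\{1,\dots,N\}$. In state $i$ the players $P_1$ and $P_2$ simultaneously select actions $k$ and $l$ from finite sets $K_i$ and $L_i$. Then $P_2$ pays $r_i^{kl}$ to $P_1$, and the next state is $j$ with probability $p_{ij}^{kl}$. We put $\rho=\max|r_i^{kl}|$. A stationary strategy $f$ of $P_1$ consists of a probability distribution $f^i$ on each $K_i$. A stationary strategy $g$ of $P_2$ is defined likewise. Vectors are compared componentwise, $\|\cdot\|$ is the maximum norm, and $e=(1,\dots,1)$.

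Let $v_\beta$ be the value of the game with discount factor $\beta<1$ (*Shapley* [19]). *Bewley and Kohlberg* [5] proved that

$$\chi=\lim_{\beta\uparrow1}(1-\beta)v_\beta$$

exists and is also the limit of the $t$-stage values divided by $t$. *Mertens and Neyman* [14] proved that $\chi$ is the value of the average reward game.

The game is called *strongly aperiodic* if, for some $\alpha\in(0,1)$,

$$p_{ii}^{kl}\ge\alpha\quad\text{for all } i,k,l. \tag{1}$$

Any game can be brought to this form by *Schweitzer's* [18] transformation, which replaces $p_{ij}^{kl}$ by $\alpha\delta_{ij}+(1-\alpha)p_{ij}^{kl}$. The normalized value of the new game at discount factor $\beta$ equals that of the old game at $(1-\alpha)\beta/(1-\alpha\beta)$. Hence $\chi$ is unchanged.

## 2. Algorithms for Undiscounted Markov Games

We use the operators of [16, 20], with $\beta=1$:

$$(L(f,g)v)(i)=\sum_{k,l}f^i(k)g^i(l)\Big(r_i^{kl}+\sum_jp_{ij}^{kl}v(j)\Big),$$

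$$U_gv=\max_fL(f,g)v,\qquad Uv=\min_gU_gv .$$

They have the following standard properties.

(i) They are monotone and commute with the addition of multiples of $e$. Hence they are nonexpansive.

(ii) The set $Y(v)=\{g:U_gv=Uv\}$ is nonempty for every $v$.

(iii) The operator $U$ is semialgebraic.

We group earlier work according to the classification in [16]. Methods of other kinds, such as the bisection method of *Attia and Oliu-Barton* [3], are not considered here.

**a) Successive Approximation**

Here $v_{n+1}=Uv_n$, and $v_n/n\to\chi$ by [5]. The differences $v_{n+1}-v_n$ are more delicate. Under (1) they converge if the equation $Uv=v+ae$ has a solution, and geometrically so in unichain games; see *Akian, Gaubert, Naepels and Terver* [2]. For one player and several chains, rates were obtained by *Lee and Ryu* [13].

**b) Policy Iteration Method**

Here each strategy is evaluated exactly. *Hoffman and Karp* [11] treated irreducible games, and *Akian, Cochet-Terrasson, Detournay and Gaubert* [1] treated multichain games with perfect information. *Chatterjee, de Alfaro and Henzinger* [9] treated reachability and safety games, and showed that the natural procedure for the safety player can converge to a wrong limit. In general, exact evaluation of stationary strategies cannot produce $\chi$, as the Big Match of *Gillette* [10] and *Blackwell and Ferguson* [6] shows.

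**c) Modified Policy Iteration Method**

Algorithm A′: given $v_0$ and integers $m_n\ge0$, for $n=0,1,\dots$ perform

Step 1. (policy improvement step) compute $Uv_n$ and select any $g_{n+1}\in Y(v_n)$;

Step 2. (value approximation step) put $v_{n+1}=U_{g_{n+1}}^{m_n}Uv_n$.

Freezing both strategies instead gives algorithm B′ of [16], a modification of the method of *Pollatschek and Avi-Itzhak* [17]. That method can fail even with discounting. Its recent convergent variants [4, 23] require $\beta<1$.

We write

$$t_n=\sum_{k=0}^{n-1}(m_k+1),\qquad \theta_n=\sum_{k=1}^n\frac1{t_k}.$$

Thus $t_n$ counts the sweeps leading to $v_n$, and $v_n/t_n$ is the estimate of $\chi$. If $v_0=0$, then $v_n$ is exactly what $P_2$ guarantees in the $t_n$-stage game by using $g_n,\dots,g_1$ in this order, keeping $g_{k+1}$ for $m_k+1$ stages. We call the numbers $t_n$ *improvement times*.

## 3. Modified Policy Iteration Method: Convergence of Algorithm A′

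Throughout this section we assume (1). For real $t\ge1$ put

$$\Phi_tu=\frac{U(tu)}{t+1},\qquad R_t(u)=(t+1)(\Phi_tu-u)=U(tu)-(t+1)u .$$

The operator $\Phi_t$ is a contraction with radius $\beta=t/(t+1)$. Its fixed point is $h_t=(1-\beta)v_\beta$, so $\|h_t\|\le\rho$ and $h_t\to\chi$. Property (i) gives

$$R_t(z+ae)=R_t(z)-ae, \tag{2}$$

$$R_t(u)(i)\le R_t(z)(i)-(u-z)(i)\quad\text{if $u-z$ attains its maximum at } i. \tag{3}$$

Comparing the entries of the matrix games, we get $\|\Phi_tz-\Phi_{t'}z\|\le(\rho+\|z\|)\,\big|\frac1{t+1}-\frac1{t'+1}\big|$. Hence, for $y\ge0$ and $t\le t'$,

$$R_{t'}(z)\le ye\quad\text{implies}\quad R_t(z)\le\Big(y+(\rho+\|z\|)\frac{t'-t}{t'}\Big)e. \tag{4}$$

After division by the number of sweeps, algorithm A′ becomes a discounted algorithm whose discount factor at sweep $t$ is $t/(t+1)$. For a fixed discount factor, Lemma 2 of [16] shows that the upper bound on the residual contracts. Here the contraction gains a term of order $1/t$ per sweep, but the change of the discount factor may lose a term of the same order. We therefore use a quantity that depends much more weakly on $t$ than the residual does.

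For $y\ge0$, call $z$ *admissible* for $(t,y,u)$ if $z\ge u$ and $R_t(z)\le ye$. By (2), $h_t+\|u-h_t\|e$ is admissible. Define

$$G(t,y,u)=\min\{\|z-u\|: z\text{ is admissible for }(t,y,u)\}.$$

Then $0\le G(t,y,u)\le2(\rho+\|u\|)$, and $G(t,y,u)=0$ if and only if $R_t(u)\le ye$.

LEMMA 1. (a) $|G(t,y,u)-G(t,\bar y,\bar u)|\le|y-\bar y|+2\|u-\bar u\|$.

(b) *If $G(t,y,u)>0$ and $z$ is admissible for $(t,y,u)$, then there is a state $i$ with*

$$R_t(u)(i)\ge y\quad\text{and}\quad G(t,y,u)\le(z-u)(i).$$

Proof: If $z$ is admissible for $(t,y,u)$, then $z+(|y-\bar y|+\|u-\bar u\|)e$ is admissible for $(t,\bar y,\bar u)$. This proves (a).

For (b), choose among the admissible vectors below $z$ one with the least sum of components, say $\tilde z$. Let $\tilde z-u$ attain its maximum at $i$. Then

$$0<G(t,y,u)\le(\tilde z-u)(i)\le(z-u)(i).$$

Lowering $\tilde z(i)$ does not increase $R_t(\tilde z)(j)$ for $j\ne i$. Hence minimality and continuity force $R_t(\tilde z)(i)=y$. Now (3), applied to $\tilde z-u$, gives $R_t(u)(i)\ge y$. ■

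The next proof uses the following facts of real algebraic geometry [7]. First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable $t$ is eventually monotone, and is either eventually zero or asymptotic to $Ct^{-a}$ with $C\neq 0$ and $a$ rational.

LEMMA 2. *There is $\kappa\in(0,1]$, depending only on the game, such that $\|h_{t+1}-h_t\|=O(t^{-1-\kappa})$ and, for every fixed $q>0$,*

$$\varphi(t,q):=\max_{0\le y\le q,\ \|u\|\le q}|G(t+1,y,u)-G(t,y,u)|=O(t^{-1-\kappa}).$$

Proof: By (iii), $G$ and $\varphi$ are semialgebraic. Fix $q$, and select a maximizer $\pi(t)=(y(t),u(t))$ semialgebraically. By Lemma 1(a),

$$\varphi(t,q)\le|G(t+1,\pi(t+1))-G(t,\pi(t))|+3\|\pi(t+1)-\pi(t)\|.$$

The function $G(t,\pi(t))$ and the components of $\pi(t)$ are bounded and eventually monotone. Therefore $\sum_{t=1}^\infty\varphi(t,q)<\infty$. Unless $\varphi(t,q)$ is eventually zero, it is thus asymptotic to $Ct^{-a}$ with $a>1$.

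The graph of $\varphi(\cdot,q)$ has empty interior, and it is described by polynomials whose number and degrees are bounded independently of $q$. So it lies in the zero set of a nonzero polynomial of degree at most $D$, with $D$ independent of $q$. Along the graph, two distinct monomials of this polynomial must have the same order of growth. Hence $a$ is a fraction with denominator at most $D$, and $a\ge1+1/D$.

Finally, $h_t$ is bounded and semialgebraic. So $\|h_{t+1}-h_t\|$ is semialgebraic and summable, and it satisfies a bound of the same form. ■

We fix the following constants, which depend only on the game:

$$\delta=\frac{\kappa}{8(N^2+2)},\qquad c=\frac{\delta}{2N\log(1/\alpha)}.$$

Next we follow the algorithm sweep by sweep. Put $x_0=v_0$ and $x_{t+1}=U_{g_{n+1}}x_t$ for $t_n\le t<t_{n+1}$, so that $x_{t_n}=v_n$. For $t\ge1$ put

$$u_t=\frac{x_t}{t},\qquad d_t=(t+1)(u_{t+1}-u_t)=x_{t+1}-x_t-u_t,\qquad \xi_t=\max_id_t(i).$$

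Then $\|u_t\|\le\rho+\|v_0\|$, and

$$d_t=R_t(u_t)\quad\text{if $t$ is an improvement time.} \tag{5}$$

Let $g$ be the strategy used in passing from $x_t$ to $x_{t+1}$. Whether or not $t+1$ is an improvement time, $x_{t+2}\le U_gx_{t+1}$. Hence the largest component of $x_{t+1}-x_t$ is nonincreasing, and $\xi_t$ is bounded above. Since $x_{t+1}=(1+1/t)x_t+d_t$, condition (1) also gives

$$x_{t+2}\le U_gx_{t+1}\le\Big(1+\frac1t\Big)x_{t+1}+\frac\rho te+\alpha d_t+(1-\alpha)\xi_te .$$

Subtracting $x_{t+1}+u_{t+1}$, we obtain, with $C=2\rho+\|v_0\|$,

$$d_{t+1}\le\alpha d_t+(1-\alpha)\xi_te+\frac Cte,\qquad \xi_{t+1}\le\xi_t+\frac Ct. \tag{6}$$

The following lemma takes the place of Lemma 2 of [16]. By (6), $\xi_t$ can rise only slowly. We show that, even relative to a falling reference level, it sets new records too rarely to rise appreciably.

LEMMA 3. *If $m_n\le c\log n$ for all large $n$, then $\max(\xi_t,0)=O(t^{-\delta})$.*

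Proof: Let $T=t_n$ be a large improvement time. The constants in $O(\cdot)$ below do not depend on $T$.

*Step 1: windows and records.* Put $\tau_k=t_{n+kN}$, and let $J$ be the largest index with $\tau_J\le2T$. Then $J\le T$. We call $[\tau_k,\tau_{k+1}]$ the $k$-th window. For $k\le J$ its length is at most $M=N(1+c\log3T)$. Put

$$Q=M\alpha^{-M},\qquad \varepsilon=T^{-\kappa/2},\qquad H(t)=\sum_{T\le s<t}\frac1{s+1}.$$

For large $T$, the choice of $c$ gives $1\le M\le Q\le T^\delta$. Moreover $M/T\le MT^{-\kappa}=o(\varepsilon)$, and $H(\tau_J)=\log2-o(1)<1$. Define

$$a_0=\max(\xi_T,T^{-\delta}),\qquad \zeta=\frac{a_0}4,\qquad a_{k+1}=\max\big(a_k,\ \xi_{\tau_{k+1}}+\zeta H(\tau_{k+1})\big)\quad(k<J).$$

These numbers are bounded independently of $T$. By (6),

$$0\le a_{k+1}-a_k=O(M/T). \tag{7}$$

Also by (6), the number $Z_k=a_{k+1}-\zeta H(\tau_k)+\varepsilon$ satisfies

$$Z_k\ge3\zeta,\qquad Z_k\ge\xi_t\quad\text{for }\tau_k\le t\le\tau_{k+1}. \tag{8}$$

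Consider the $N^2$ nonnegative numbers $Z_k-d_t(j)$, where $j\in S$ and $t$ is an improvement time in $[\tau_k,\tau_{k+1})$. We call them the *deficits* of the window. For $s\ge0$, let $\sigma_k(s)$ be the minimum of $\zeta$ and of those deficits that are at least $s$. The function $\sigma_k$ is nonnegative and nondecreasing. Finally, for $w\ge a_0$, put

$$G_k(w)=G\big(\tau_k,\ w-\zeta H(\tau_k),\ u_{\tau_k}\big).$$

By (5), $G_k(w)>0$ if and only if $w<\xi_{\tau_k}+\zeta H(\tau_k)$. In particular $G_k(w)=0$ for $w\ge a_k$.

*Step 2: one window.* We claim that, if $k<J$, $w\ge a_0$ and $G_{k+1}(w)>0$, then

$$T\big(G_{k+1}(w)-G_k(w)\big)\le Q\,(a_{k+1}-w+3\varepsilon)-\tfrac12\sigma_k(a_{k+1}-w). \tag{9}$$

Write $\tau=\tau_k$, $\tau'=\tau_{k+1}$, $Z=Z_k$, $\sigma=\sigma_k(a_{k+1}-w)$, and

$$\Delta=H(\tau')-H(\tau),\qquad y=w-\zeta H(\tau),\qquad y'=y-\zeta\Delta.$$

Then $1/(2T)\le\Delta\le M/T$, $\ y'>0$, and $Z-y-\varepsilon=a_{k+1}-w$. Let $z$ attain the minimum defining $G(\tau',y,u_\tau)$. Both $y$ and $z$ are bounded independently of $T$. By Lemma 2,

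$$\|z-u_\tau\|\le G_k(w)+\varepsilon/T. \tag{10}$$

For $\tau\le t\le\tau'$ put $b_t=u_t-z-Z\,(H(t)-H(\tau))e$. Then $b_\tau\le0$ and, by (8),

$$b_{t+1}-b_t=-\frac{Ze-d_t}{t+1}\le0\qquad(\tau\le t<\tau').$$

We first show that

$$b_{\tau'}\le-\frac{\sigma}{2T}e. \tag{11}$$

The window contains $N+1$ improvement times. So there are two of them, $t<t'$, such that $b_t$ and $b_{t'}$ attain their maxima at a common state $j$. If $b_t(j)\le-\zeta/(2T)$, then (11) follows from $\sigma\le\zeta$.

Otherwise, the maximum of $u_t-z$, which is attained at $j$, exceeds $-\zeta/(2T)$. By (5), (3) and (4),

$$d_t(j)\le R_t(z)(j)+\frac\zeta{2T}\le y+O(M/T)\le y+\varepsilon .$$

The deficit $Z-d_t(j)$ is thus at least $a_{k+1}-w$, and therefore at least $\sigma$. Consequently

$$\max_ib_{\tau'}(i)\le b_{t'}(j)\le b_{t+1}(j)\le-\frac{\sigma}{t+1}\le-\frac\sigma{2T}.$$

This proves (11).

Put $z'=z+(Z\Delta-\sigma/(2T))e$. By (11), $z'\ge u_{\tau'}$. Since $Z\Delta-\sigma/(2T)\ge(Z-\zeta)\Delta\ge\zeta\Delta$, identity (2) shows that $z'$ is admissible for $(\tau',y',u_{\tau'})$. Lemma 1(b) and (5) give a state $i$ with

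$$d_{\tau'}(i)\ge y',\qquad G_{k+1}(w)\le(z'-u_{\tau'})(i). \tag{12}$$

By (6) and (8), $Z-d_{t+1}(i)\ge\alpha(Z-d_t(i))-C/T$ within the window. Reading this backwards from $\tau'$, we get

$$Z-d_t(i)\le\alpha^{-M}\big(Z-y'+CM/T\big)\le\alpha^{-M}(Z-y+\varepsilon),\qquad \tau\le t<\tau'.$$

Divide by $t+1$ and sum over $t$. The result is

$$u_{\tau'}(i)-u_\tau(i)\ge Z\Delta-\frac QT(Z-y+\varepsilon).$$

Substituting this in (12) and using (10) yields

$$G_{k+1}(w)\le G_k(w)+\frac\varepsilon T-\frac\sigma{2T}+\frac QT(Z-y+\varepsilon),$$

which implies (9).

*Step 3: counting records.* Put $\lambda=T^{4\delta}$ and fix $s\ge\varepsilon$. Call an index $k<J$ an *$s$-record* if

$$a_{k+1}>a_k,\qquad a_{k+1}\ge a_0+2s,\qquad \sigma_k(s)\ge\lambda s .$$

Consider

$$W_k=\int_{\max(a_0,\,a_k-2s)}^\infty G_k(w)\,dw.$$

We have $W_0=0$ and $W_J\ge0$. The lower limit is nondecreasing in $k$, so

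$$W_{k+1}-W_k\le\int_{\max(a_0,\,a_{k+1}-2s)}^{a_{k+1}}\big(G_{k+1}(w)-G_k(w)\big)\,dw .$$

Where $G_{k+1}(w)=0$, the integrand is nonpositive. Elsewhere it is at most $5Qs/T$, by (9). Hence $W_{k+1}-W_k\le10Qs^2/T$ for every $k<J$.

If $k$ is an $s$-record, the range of integration contains $[a_{k+1}-2s,\ a_{k+1}-s]$. On this interval $G_{k+1}(w)>0$ and $\sigma_k(a_{k+1}-w)\ge\lambda s$. By (9), the bound on $W_{k+1}-W_k$ then improves by $\lambda s^2/(2T)$. Summing over the at most $T$ windows, we find that

$$\text{the number of $s$-records is at most } 20QT/\lambda. \tag{13}$$

Now take $s_j=\varepsilon\lambda^j$ for $j=0,\dots,N^2+1$. By the choice of $\delta$, the largest of these is $T^{-4\delta}$, which is less than $\zeta$ for large $T$. For each window, one of the $N^2+1$ intervals $[s_j,s_{j+1})$ contains no deficit, and then $\sigma_k(s_j)\ge\lambda s_j$. Thus every $k<J$ with $a_{k+1}>a_k$ and $a_{k+1}\ge a_0+2T^{-4\delta}$ is an $s_j$-record for some $j\le N^2$. From (7) and (13),

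$$a_J-a_0\le2T^{-4\delta}+O(MQ/\lambda)=O(T^{-2\delta})=o(a_0).$$

*Step 4: conclusion.* For all large $T$ it follows that

$$\xi_{\tau_J}\le a_J-\zeta H(\tau_J)=\Big(1-\frac{\log2}4+o(1)\Big)a_0\le\frac78a_0.$$

By (8), also $\xi_t\le2a_0$ for $T\le t\le\tau_J$. Since $T<\tau_J\le2T$ and $2^\delta\le8/7$, the quantity $T^\delta\max(\xi_T,T^{-\delta})$ does not increase when $T$ is replaced by $\tau_J$. Repeating the argument from $\tau_J$, and so on, proves the lemma. ■

THEOREM 1. *For every finite strongly aperiodic game there are $c,\gamma>0$ with the following property. Let $m_n\le c\log n$ for all large $n$. Then $\theta_n\to\infty$ and, for any starting point and any choices in Step 1 of algorithm A′,*

$$\Big\|\frac{v_n}{t_n}-\chi\Big\|=O\big(\exp(-\gamma\theta_n)\big),\qquad Uv_n-v_n\le\chi+O\big(\exp(-\gamma\theta_n)\big)e. \tag{14}$$

Proof: Since $t_n=O(n\log n)$, we have $\theta_n\to\infty$. Put $\gamma=\delta/2$ and $E_t=\|u_t-h_t\|$.

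If $t$ is an improvement time, then $u_{t+1}=\Phi_tu_t$. By contraction and Lemma 2,

$$E_{t+1}\le\Big(1-\frac1{t+1}\Big)E_t+O(t^{-1-\delta}).$$

At any other time, $u_{t+1}\ge\Phi_tu_t\ge h_t-E_te$, while Lemma 3 gives $u_{t+1}\le u_t+O(t^{-1-\delta})e$. Hence

$$E_{t+1}\le E_t+O(t^{-1-\delta}).$$

Let $\Theta(t)$ be the sum of $1/(s+1)$ over the improvement times $s$ with $1\le s<t$. Then $\Theta(t)\le\log t$, so in both cases

$$\exp(\gamma\Theta(t+1))E_{t+1}\le\exp(\gamma\Theta(t))E_t+O(t^{-1-\delta/2}).$$

Therefore $E_t=O(\exp(-\gamma\Theta(t)))$. Lemma 2 gives $\|h_t-\chi\|=O(t^{-\kappa})$, and $|\Theta(t_n)-\theta_n|\le2$. This proves the first part of (14). The second follows from Lemma 3, because $Uv_n-v_n=u_{t_n}+d_{t_n}$. ■

COROLLARY 1. *In every finite strongly aperiodic game the following hold from any starting point.*

(a) *If $m_n=m$ is constant, then $\|v_n/t_n-\chi\|=O(n^{-\gamma/(m+1)})$.*

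(b) *The differences $U^{n+1}v_0-U^nv_0$ converge to $\chi$.*

(c) *Suppose that $m_n=o(\log n)$ and $\chi=\chi_0e$, and let $\varepsilon>0$. For all large $n$, the stationary strategy $g_{n+1}$ holds the upper limit of the expected average reward of $P_1$ to at most $\chi_0+\varepsilon$.*

Proof: In (a), $\theta_n=(m+1)^{-1}\log n+O(1)$. For (b), apply (14) with $m_n=0$ to the game and to the game with the players exchanged, whose operator is $v\mapsto-U(-v)$. In (c), (14) gives $U_{g_{n+1}}v_n\le v_n+(\chi_0+\varepsilon)e$. By (i), $U_{g_{n+1}}^tv_n\le v_n+t(\chi_0+\varepsilon)e$ for all $t$. ■

## 4. Modified Policy Iteration Method: Long Value Approximation Steps

The logarithm entered the proof through the factor $\alpha^{-M}$ in Lemma 3. We now show that it reflects a real obstruction.

THEOREM 2. *Let $\liminf m_n/\log n>0$. Then there are a strongly aperiodic game with four states and two actions for each player, and a starting point, such that $\chi=0$, every set $Y(v_n)$ has exactly one element, and $v_n/t_n\to z_\infty e$ with $z_\infty>0$.*

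Proof: Choose $\alpha\in(0,1/4]$ so small that $\sum_n\alpha^{m_n}<\infty$. The states are the pairs $(i,s)$ with $i\in\{1,2\}$ and $s\in\{-1,1\}$. Player $P_1$ chooses *stay* or *cross*, and $P_2$ chooses $l\in\{-1,1\}$. With probability $\alpha$ the state does not change. With probability $1-\alpha$ it is determined by Table 1.

Table 1. Rewards and transitions in state $(i,s)$.

| action of $P_1$ | reward | next state |
|---|---|---|
| stay | $l$ | $(i,1)$ or $(i,-1)$, with equal probabilities |
| cross | $0$ | $(3-i,\,l)$ |

We have $U0=0$, so $\chi=0$. Take $v_0(i,s)=i-s/4$, and put $\eta_t=(1-\alpha)\alpha^t/4$.

Suppose that $x_t(i,s)=X_i-s\alpha^t/4$, and that $P_2$ uses in both states $(i,\pm1)$ a mixed action with mean $y_i\in[-1,1]$. Then $x_{t+1}$ has the same form, with $X_i$ increased by

$$\max\big(y_i,\ (1-\alpha)(X_{3-i}-X_i)-\eta_ty_i\big). \tag{15}$$

Let $D_t$ be the value of $(1-\alpha)(X_2-X_1)$ at sweep $t$, and put $z_n=|D_{t_n}|/(1+\eta_{t_n})$. Then $0<z_0<1$.

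Assume inductively that $x_{t_n}$ has the above form and $0<z_n<1$. By symmetry, assume $D_{t_n}>0$. In (15), one term is strictly increasing in $y_i$ and the other strictly decreasing. Hence the only element of $Y(v_n)$ is given by $y_1=z_n$ and $y_2=-z_n$.

For $t_n\le t\le t_{n+1}$ put $b_t=D_t-\eta_tz_n$, so that $b_{t_n}=z_n$. By (15), the increments of $X_1$ and $X_2$ during this iteration are $\max(z_n,b_t)$ and $\max(-z_n,-b_t)$. If $b_t\le z_n$, they equal $z_n$ and $-b_t$, and then

$$b_{t+1}=\alpha b_t-(1-\alpha)(1-\eta_t)z_n\le z_n .$$

So this recursion holds throughout the iteration. Solving it, with $\mu=m_n+1$, gives

$$D_{t_{n+1}}=-z_n\Big[1-2\alpha^\mu-\eta_{t_n}\big(\alpha^\mu+\mu(1-\alpha)\alpha^{\mu-1}\big)\Big].$$

The coefficient of $\eta_{t_n}$ lies in $[0,1]$, and $2\alpha^\mu+\eta_{t_n}\le3/4$. Therefore

$$z_n\ge z_{n+1}\ge z_n\,\frac{1-2\alpha^{m_n+1}-\eta_{t_n}}{1+\eta_{t_{n+1}}}>0 .$$

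This completes the induction. Since $\sum\alpha^{m_n}$ and $\sum\eta_t$ are finite, $z_n$ decreases to a limit $z_\infty>0$.

In iteration $n$, the initially smaller of $X_1,X_2$ grows by $(m_n+1)z_n$. At improvement times, $|X_1-X_2|\le2$. Hence every component of $v_n$ equals $\sum_{k<n}(m_k+1)z_k+O(n)$. Since $m_n\to\infty$, we have $n/t_n\to0$, and the theorem follows. ■

Theorems 1 and 2 together give the threshold.

COROLLARY 2. *Suppose that $m_n/\log n$ has a limit in $[0,\infty]$. Then $v_n/t_n\to\chi$ for every finite strongly aperiodic game and every starting point if and only if this limit is zero. This holds whatever rule is used to select $g_{n+1}$ from $Y(v_n)$.*

We next show that the form of the error bound in (14) cannot be improved.

THEOREM 3. *There are a strongly aperiodic game with three states and a starting point such that, for every sequence $(m_n)$ and all $n\ge1$,*

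$$\Big\|\frac{v_n}{t_n}-\chi\Big\|\ge\frac14\exp(-4\theta_n).$$

Proof: We use the Big Match, transformed with $\alpha=1/2$. Two states are absorbing, with rewards $0$ and $1$. In the third state, $P_2$ chooses $l\in\{0,1\}$. The first action of $P_1$ yields the reward $l$ and leads with probability $1/2$ to the absorbing state with reward $l$; otherwise the state is unchanged. The second action yields $1-l$ and leaves the state unchanged.

Let $v_0$ vanish on the absorbing states, and let $X_t$ be the component of $x_t$ in the third state. If $P_2$ chooses $l=1$ with probability $y$, then

$$X_{t+1}-X_t=\max\Big(y+\frac{yt-X_t}2,\ 1-y\Big). \tag{16}$$

The unique minimizer is $y=(X_t+2)/(t+4)$, whenever this number lies in $[0,1]$. Successive approximation from $X_0=0$ gives $X_t=t/2$, so the value of the third state is $1/2$.

Run algorithm A′ from $X_0=1$. Then $0\le X_t\le t+1$, so iteration $n$ uses $y_n=(X_{t_n}+2)/(t_n+4)$, with $y_0=3/4$. Suppose that $y_n\ge1/2$. Then $X_{t_n}-y_nt_n=4y_n-2\ge0$. During the iteration, the first term in (16) gives

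$$X_{t+1}-y_n(t+1)\ge\tfrac12(X_t-y_nt).$$

Hence $X_{t_{n+1}}\ge y_nt_{n+1}$, and so

$$y_{n+1}-\frac12\ge\frac{t_{n+1}}{t_{n+1}+4}\Big(y_n-\frac12\Big)\ge\exp(-4/t_{n+1})\Big(y_n-\frac12\Big).$$

By induction, $X_{t_n}/t_n-\frac12\ge y_{n-1}-\frac12\ge\frac14\exp(-4\theta_n)$. ■

For constant $m$, the error in this example is at least a constant times $n^{-4/(m+1)}$. Successive approximation from the same point has error at most $1/n$, by (i). Thus for $m\ge4$ the additional sweeps slow the convergence, even if their cost is ignored.

## 5. Remarks

The results give a recommendation on the parameter $m$ for a strongly aperiodic undiscounted game whose chain structure is unknown. Every bounded sequence $(m_n)$ is safe, logarithmic growth is not, and the guaranteed rate favours small values of $m$.

Strong aperiodicity cannot be omitted. In the game of Table 1 take $\alpha=0$, $v_0(i,s)=i$ and a constant $m\ge1$. In Step 1 of the algorithm one may choose $l=1$ in the two states where $v_n$ is smaller and $l=-1$ in the other two. By (15), with $\eta_t=0$, this gives $v_n/t_n\to\frac m{m+1}e$, although $\chi=0$.

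Three ingredients of Section 3 are classical. Backward estimates based on a positive diagonal are familiar from averaged nonexpansive iterations [12] and from average reward dynamic programming [22]. The comparison of iterates with discounted values of bounded variation follows *Neyman* [15]. The use of semialgebraicity goes back to [5]; see also *Bolte, Gaubert and Vigeral* [8]. What we add is the function $G$, its slow variation in $t$, and the counting of records in Lemma 3.

Some questions remain. We have not made the constants $c$ and $\gamma$ explicit, and we obtain no stopping rule. Sequences with $\liminf m_n/\log n=0<\limsup m_n/\log n$ are not classified. For $m\ge1$ we have bounded $Uv_n-v_n$ only from above, and we do not know whether it always converges to $\chi$.
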